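\documentclass[reqno]{amsart}
\usepackage{amssymb,mathrsfs,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\def\mR{\mathbb R}\def\mE{\mathbb E}\def\mP{\mathbb P}\def\mI{\mathbb I}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cD{\mathcal D}\def\cE{\mathcal E}\def\cR{\mathcal R}
\def\sL{\mathscr L}\def\su{\mathsf u}
\def\e{\mathrm e}\def\dif{\mathrm d}\def\eps{\varepsilon}\def\1{\mathbf 1}
\def\<{\langle}\def\>{\rangle}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}

\title{The sharp cost of normalizing the seed in diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\it Keywords:} Probability flow ODE, spherical initial value, total variation, Gaussian integration by parts}

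\begin{abstract}
The probability flow ODE transports the standard Gaussian law to a given data distribution. An algorithm of X.~Zhang starts this ODE from the sphere of radius $\sqrt d$ instead, which is a Gaussian null set. We determine the resulting bias. For a data set of $N$ points in $\mR^d$ and an initial value uniform on the sphere of radius $r$, the worst-case total variation error is, up to absolute constants,
$$
\min\big\{1,\ |r^2/d-1|\log N+(\log N)^2/d\big\}.
$$
Thus normalization is asymptotically harmless for all data sets exactly when $\log N=o(\sqrt d)$. Before the terminal time, the upper bound extends to every compactly supported distribution through its metric entropy. We also prove a dimension-free inequality for Gaussian initial values of the wrong variance.
\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Background}

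A deterministic diffusion sampler draws a Gaussian vector, called the seed, and moves it along an ODE until it becomes a sample \cite{SD21}. For a compactly supported target $\mu_0$ on $\mR^d$, Zhang \cite{Zh24} studies the explicit equation
\begin{align}\label{ODE}
\dot Y_t=\frac1{1-t}\Big(\int a\,\Pi_{t,Y_t}(\dif a)-Y_t\Big),\qquad
\Pi_{t,x}(\dif a)\propto\exp\Big(-\frac{|x-ta|^2}{2(1-t)^2}\Big)\mu_0(\dif a),
\end{align}
where the probability measure $\Pi_{t,x}$ is the posterior law of the data. He proves that if $Y_0\sim N(0,\mI_d)$, then the law of $Y_t$ tends to $\mu_0$ as $t\uparrow1$.

His algorithm for a data set of $N$ points does not use this initial law. To prevent overflow in the exponentials, it first rescales the seed so that $|Y_0|^2=d$ (see \cite[Algorithm 1 and Remark 3.4]{Zh24}). The convergence theorems of \cite{Zh24} do not cover this step, which leads to the following question.
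\begin{center}
{\it Does the flow still sample $\mu_0$ when it starts from a sphere?}
\end{center}

Concentration of the Gaussian norm does not answer it. The two initial laws are mutually singular. Normalization moves the seed by a distance of order one, and the terminal map is discontinuous. Nor can one hope that most seeds keep their output. For $N$ equally weighted points on a line, the terminal map is a quantile function of one coordinate. Normalization changes that coordinate by about $d^{-1/2}$, so it changes the output of most seeds once $N\gg\sqrt d$. We show that the {\it law} of the output is nevertheless preserved until $\log N$ reaches the order $\sqrt d$, and in general no further.

\subsection{Main results}

Let $\su_r$ be the uniform distribution on $\{y\in\mR^d:|y|=r\}$, where $r>0$. The letters $c,C$ denote positive absolute constants that may change from line to line. Put
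$$
\cR(L,d,r):=\min\Big\{1,\ \Big|\frac{r^2}d-1\Big|L+\frac{L^2}d\Big\}.
$$
For $\mu_0=\sum_jp_j\delta_{a_j}$ with finitely many distinct atoms, and $Y_0\sim\su_r$, define
$$
\Bias(\mu_0,r):=\sum_j\Big(p_j-\mP\big(\lim_{t\uparrow1}Y_t=a_j\big)\Big)_+ .
$$
This is the total variation distance between $\mu_0$ and the law of the output. A trajectory that does not converge to a data point is counted as an error.

\begin{theorem}\label{Th1}
{\rm(i)} Let $N\geq2$, $d\geq1$ and $r>0$. Every probability measure $\mu_0$ supported on at most $N$ points of $\mR^d$ satisfies
$$
\Bias(\mu_0,r)\leq C\,\cR(\log N,d,r).
$$
{\rm(ii)} There is an absolute constant $n_0$ such that, for all $N,d\geq n_0$ and $r>0$, the empirical measure $\mu_0$ of some list of $N$ points of $\mR^d$ (repetitions allowed) satisfies
$$
\Bias(\mu_0,r)\geq c\,\cR(\log N,d,r).
$$
In particular, the worst-case bias at $r=\sqrt d$ is of order $\min\{1,(\log N)^2/d\}$.
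\end{theorem}

\begin{remark}
The upper bound does not depend on the weights, the diameter or the separation of the data. It holds at every radius, so integration in $r$ gives a bound for every rotationally invariant seed. When $\log N\ll\sqrt d$, the admissible relative error in the radius is of order $1/\log N$, much larger than the Gaussian fluctuation $d^{-1/2}$.
\end{remark}

Part (i) comes from an estimate for arbitrary data. Stop \eqref{ODE} at time $t$ and draw one point from $\Pi_{t,Y_t}$. For a Gaussian seed, this point has law exactly $\mu_0$.

\begin{theorem}\label{Th2}
Suppose that the support of $\mu_0$ is covered by $N\geq1$ Borel sets of diameter at most $\eps$. Let $t\in(0,1)$, $Y_0\sim\su_r$ and $L:=1+\log N+(t\eps/(1-t))^2$. Then
$$
\sup_{A\ {\rm Borel}}\big|\mE\,\Pi_{t,Y_t}(A)-\mu_0(A)\big|\leq C\,\cR(L,d,r).
$$
\end{theorem}

\begin{remark}
Take $r=\sqrt d$. For data in a ball of radius $K$, the choice $N=1$ gives the error $C(1+Kt/(1-t))^4/d$. If the covering numbers are at most $(K'/\eps)^k$ for $\eps\leq1$, the choice $\eps=1-t$ gives $C(1+k\log\frac{K'}{1-t})^2/d$. Some such restriction is needed: for $\mu_0=\frac12\delta_0+\frac12\su_1$, symmetry makes $|Y_t|$ deterministic, so the flow misses at least one of the two components.
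\end{remark}

For a Gaussian seed of the wrong variance, a much shorter argument controls each atom separately, with no dependence on $d$ or $N$.

\begin{theorem}\label{Th3}
Let $\mu_0=\sum_jp_j\delta_{a_j}$ have finitely many distinct atoms. Let $Y_0\sim N(0,\tau\mI_d)$ and $q_j:=\mP(\lim_{t\uparrow1}Y_t=a_j)$. Then for every $j$,
$$
q_j\geq p_j^{1/\tau}\ \text{ if }0<\tau\leq1,\qquad q_j\leq p_j^{1/\tau}\ \text{ if }\tau\geq1.
$$
\end{theorem}

\subsection{Related works}

Equation \eqref{ODE} belongs to the family of interpolation flows \cite{ABE23,GHJ23}. Up to a change of variables, it is also the heat flow transport of Kim and Milman \cite{KM12}, from whom we borrow the idea of deducing contraction from the sign of a Hessian. From \cite[Theorem 2.11]{Zh24} we take the monotonicity of the rescaled density along trajectories. Non-Gaussian initial densities are treated in \cite{Zh25}, but there the drift is changed to match the initial law. Here the Gaussian drift is kept.

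Samuel et al.\ \cite{SBD23} found experimentally that image quality deteriorates as the norm of the seed moves away from $\sqrt d$. For empirical targets, attraction to data points is analyzed in \cite{WWMW25,BDKOS25}, and Lemma \ref{Trap} is a simple version of the absorption arguments in those works. Moments of the posterior along sampling paths are estimated in \cite{BDDD24,GJ26}. Those estimates are taken under the exact marginals and give no information on a null set of seeds.

The closest bound known to us follows from a theorem of Diaconis and Freedman \cite{DF87}: the $k$-dimensional marginals of $\su_{\sqrt d}$ and $N(0,\mI_d)$ are $O(k/d)$ apart in total variation. The output depends only on the projection of the seed onto the span of the differences $a_i-a_j$. This gives $\Bias(\mu_0,\sqrt d)=O(N/d)$, which is void for $N\geq d$. Theorem \ref{Th1} replaces $N$ by $(\log N)^2$. Gaussian approximations with logarithmic dependence on the number of facets are known for polytopes \cite{CCK17}, but the basins of \eqref{ODE} have no such description. We are not aware of an earlier bound for spherical seeds and data of full rank.

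\subsection{Organization}

Section 2 proves Theorem \ref{Th2}. We couple the norm of the seed with the norm of a Gaussian vector that is independent of the sample. We then pass to a single sphere by a calibration, a device familiar from perimeter problems. Section 3 treats finite data and proves Theorems \ref{Th1}(i) and \ref{Th3}. Section 4 constructs the examples for Theorem \ref{Th1}(ii).

\section{Proof of the main estimate}

Let $\gamma$ be the standard Gaussian measure on $\mR^d$ and $\rho$ its density.

\subsection{The rescaled flow}

For $s\geq0$ and $z\in\mR^d$, put
$$
\phi_s(z):=\int\rho(z-sa)\mu_0(\dif a),\qquad
\pi_{s,z}(\dif a):=\frac{\rho(z-sa)}{\phi_s(z)}\mu_0(\dif a).
$$
We write $\<\cdot\>$ for integration in $a$ against $\pi_{s,z}$, and set $\cD_s(z):=\<a\>$. This vector field is smooth and bounded, so it generates a flow of diffeomorphisms
$$
\partial_s\Phi_s(y)=\cD_s(\Phi_s(y)),\qquad\Phi_0(y)=y.
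$$
With $s=t/(1-t)$, the chain rule gives $(1+s)Y_t=\Phi_s(Y_0)$ and $\Pi_{t,Y_t}=\pi_{s,\Phi_s(Y_0)}$. Define
$$
X:=s(a-\cD_s(z)),\qquad\cE_s(z):=-\log\big((2\pi)^{d/2}\phi_s(z)\big),\qquad\xi:=\nabla\cE_s=z-s\cD_s(z),
$$
and let $\sL:=s(\partial_s+\cD_s\cdot\nabla)$. Since $\<X\>=0$ and $\nabla_z\log(\dif\pi_{s,z}/\dif\mu_0)=X$, we have
\begin{align}\label{Der}
B:=s\nabla\cD_s=\<X\otimes X\>\geq0,\qquad\nabla\<|X|^2\>=\<|X|^2X\>.
\end{align}
Integrands in time integrals are evaluated along the trajectory $(s,\Phi_s(y))$. The first lemma collects known facts (cf.\ \cite{KM12,Zh24}).

\begin{lemma}\label{Le1}
The map $\Phi_S$ pushes $\gamma$ forward to $\phi_S(z)\dif z$, its inverse is $1$-Lipschitz, and
\begin{align}\label{Jac}
h_S(y):=\int_0^S\<|X|^2\>\frac{\dif s}s=\cE_S(\Phi_S(y))-\frac{|y|^2}2.
\end{align}
\end{lemma}

\begin{proof}
The identity $\partial_s\phi_s=-\dv(\cD_s\phi_s)$ says that $\sL\cE=\operatorname{tr}B=\<|X|^2\>$, which gives \eqref{Jac}. By Liouville's formula $h_S=\log\det\nabla\Phi_S$, so \eqref{Jac} is the change of variables formula for the push-forward. Since $B\geq0$, the distance between two trajectories is nondecreasing.
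\end{proof}

Let $w:=\nabla_z\frac12|\Phi_s^{-1}(z)|^2$, a normal vector to the transported spheres. The next lemma compares it with $\xi$.

\begin{lemma}\label{Le2}
At the point $(S,\Phi_S(y))$ we have
$$
\big|w\cdot\xi-|y|^2\big|\leq4\cA_S(y),\qquad\cA_S(y):=\int_0^S\big\<|X|^4+(X\cdot\xi)^2\big\>\frac{\dif s}s.
$$
\end{lemma}

\begin{proof}
For a smooth function $F$, one has $\sL\nabla F=\nabla\sL F-B\nabla F$. By \eqref{Der},
$$
\sL w=-Bw,\qquad\sL\xi=-B\xi+\<|X|^2X\>,
$$
and $w=\xi=y$ at time zero. Thus $v:=\xi-w$ starts from zero and satisfies
$$
\sL|v|^2=-2\<(X\cdot v)^2\>+2\<|X|^2X\cdot v\>\leq\<|X|^4\>-\<(X\cdot v)^2\>.
$$
Write $\|F\|^2:=\int_0^S\<F^2\>\dif s/s$, $I_1:=\||X|^2\|$ and $I_2:=\|X\cdot\xi\|$. Integration yields $\|X\cdot v\|\leq I_1$, hence $\|X\cdot w\|\leq I_1+I_2$. Finally,
$$
\sL(w\cdot\xi)=\big\<(X\cdot w)(|X|^2-2X\cdot\xi)\big\>.
$$
By the Cauchy--Schwarz inequality, $w\cdot\xi$ changes by at most $(I_1+I_2)(I_1+2I_2)\leq4(I_1^2+I_2^2)$.
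\end{proof}

To compare $\cA_S$ with $h_S$, we use pairs of posterior points. Put
$$
n(a,a'):=\frac{a-a'}{|a-a'|},\qquad\delta:=s|a-a'|,\qquad g=g(a,a'):=(z-sa)\cdot n(a,a'),
$$
with the convention $n(a,a):=0$.

\begin{lemma}\label{Le3}
For every $\Lambda>0$, with $\pi=\pi_{s,z}$,
$$
\big\<|X|^4+(X\cdot\xi)^2\big\>\leq56\Lambda\<|X|^2\>+28\iint\delta^2g^2\1_{\{g^2>\Lambda,\ \delta\leq2|g|\}}\pi(\dif a)\pi(\dif a').
$$
\end{lemma}

\begin{proof}
Let $g':=g(a',a)$, so that $g+g'=-\delta$. We have $X=\int\delta n\,\pi(\dif a')$ and $X\cdot\xi=|X|^2+\int\delta g\,\pi(\dif a')$. By Jensen's inequality, the bound $\delta^2\leq2(g^2+g'^2)$ and symmetry, the left side is at most
$$
\iint(3\delta^4+2\delta^2g^2)\leq14\iint\delta^2g^2\leq28\iint\delta^2g^2\1_{\{|g|\geq|g'|\}}.
$$
On the last event $\delta\leq2|g|$. Split according to whether $g^2\leq\Lambda$, and use $\iint\delta^2=2\<|X|^2\>$.
\end{proof}

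\subsection{A coupling of two chi-square variables}

Fix $S>0$. In the rest of this section we assume:
\begin{enumerate}[{\bf(H)}]
\item $\mu_0$ is concentrated on disjoint Borel sets $E_1,\dots,E_N$ of positive mass and diameter at most $\eps$, and $L\geq1+\log N+S^2\eps^2$.
\end{enumerate}
Let $\eta\sim\mu_0$ and $G\sim\gamma$ be independent, and set
$$
Z_s:=s\eta+G,\qquad U_s:=|\Phi_s^{-1}(Z_s)|^2,\qquad V:=|G|^2.
$$
Lemma \ref{Le1} and Bayes' formula give, for every nonnegative Borel function $F$,
\begin{align}\label{Bay}
\mE F\big(\eta,G,\Phi_s^{-1}(Z_s)\big)=\iint F\big(a,\Phi_s(y)-sa,y\big)\,\pi_{s,\Phi_s(y)}(\dif a)\gamma(\dif y).
\end{align}
So $U_s$ and $V$ both have the law $\chi^2_d$. The first is the squared norm of the seed, and the second is independent of the sample $\eta$. We write $f_n$ for the $\chi^2_n$ density and $f:=f_d$. Recall that $\sup f_n\leq C/\sqrt n$ for $n\geq2$.

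For $a\in E_i$, let $p(a):=\mu_0(E_i)$ and let $\bar a$ be the barycenter of $\mu_0(\cdot|E_i)$. Let $e(a)$ be the unit vector in the direction of $a-\bar a$, or a fixed unit vector if $a=\bar a$. Restrict the integral defining $\phi_s$ to $E_i$ and apply Jensen's inequality. This gives
$$
\phi_s(sa+x)\geq p(a)\rho(x)\exp\big(-sx\cdot(a-\bar a)-s^2\eps^2/2\big).
$$
Hence, for $s\leq S$,
\begin{align}\label{Lam}
\log\frac{\rho(x)}{\phi_s(sa+x)}\leq\lambda(a,x):=\log\frac1{p(a)}+\sqrt L\,|x\cdot e(a)|+L.
\end{align}
Write $\lambda:=\lambda(\eta,G)$. Since $\mE[1/p(\eta)]=N$, we have $\mE p(\eta)^{-1/L}\leq\e$, and therefore
\begin{align}\label{Mom}
\mE\e^{\lambda/L}\leq C.
\end{align}
By \eqref{Jac} and \eqref{Lam},
\begin{align}\label{One}
U_s\leq U_s+2h_s(\Phi_s^{-1}(Z_s))=2\cE_s(Z_s)\leq V+2\lambda,\qquad s\leq S.
\end{align}
This controls $U_s-V$ from above. The main work is to control the other direction, locally at a prescribed level.

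\begin{proposition}\label{Key}
Under {\bf(H)}, for $d\geq5$ and every $b>0$,
$$
\mE\big[(V-b)_+\1_{\{U_S<b\}}\big]\leq CL^2/\sqrt d.
$$
\end{proposition}

\begin{proof}
For a number $\ell>0$ to be chosen later, put
$$
\chi(x):=\e^{-(x-b)_+/\ell},\qquad\omega(x):=\chi(x)\1_{\{x>b\}},\qquad
\Delta:=\sup_{s\leq S}\mE[(V-b)_+\chi(U_s)].
$$
Then $\chi'=-\omega/\ell$ almost everywhere. The number $\Delta$ is finite and dominates the quantity to be estimated. We shall bound $\Delta$ in terms of itself.

{\it (Step 1).} We have $\nabla_GU_s=2w$ and $\mE[G|Z_s]=\xi$, both evaluated at $(s,Z_s)$. Gaussian integration by parts in $G$ gives
$$
\mE[(V-d)\chi(U_s)]=2\mE[\chi'(U_s)\,w\cdot\xi].
$$
The case $s=0$ and the equality in law of $U_s$ and $V$ give $\mE[(U_s-d)\chi(U_s)]=2\mE[\chi'(U_s)U_s]$. Subtracting and using Lemma \ref{Le2}, we get for $s\leq S$,
$$
\mE[(V-U_s)\chi(U_s)]\leq\frac8\ell\int\omega(|y|^2)\cA_S(y)\gamma(\dif y).
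$$
By equality in law again, the left side equals $\mE[(V-b)(\chi(U_s)-\chi(V))]$. This integrand is nonnegative on $\{V\leq b\}$. Moreover $\mE[(V-b)_+\chi(V)]\leq\ell^2\sup f$. Consequently,
\begin{align}\label{St1}
\Delta\leq\frac{C\ell^2}{\sqrt d}+\frac8\ell\int\omega(|y|^2)\cA_S(y)\gamma(\dif y).
\end{align}

{\it (Step 2).} Let $e_1,e_2:\mR^d\to\mR^d$ be Borel maps. Let $\Xi\geq0$ be a function of $\eta$, $G\cdot e_1(\eta)$ and $G\cdot e_2(\eta)$ such that $\mE\Xi^2\leq CL^2$. We claim that
\begin{align}\label{St2}
\mE[\omega(U_s)\Xi]\leq\Delta+CL^2/\sqrt d,\qquad s\leq S.
\end{align}
Indeed, if $\omega(U_s)>0$, then $V>b-2\lambda$ by \eqref{One}. Distinguishing whether or not $\Xi\leq V-b$, we find
$$
\omega(U_s)\Xi\leq(V-b)_+\chi(U_s)+\Xi\,\1_{\{b-2\lambda<V<b+\Xi\}}.
$$
Condition on $\eta$ and on the projection of $G$ onto the span of $e(\eta),e_1(\eta),e_2(\eta)$. This fixes $\Xi$ and $\lambda$. The variable $V$ is then a constant plus a chi-square variable with at least $d-3$ degrees of freedom. So the last term has expectation at most $Cd^{-1/2}\mE[\Xi(\Xi+2\lambda)]$, and \eqref{Mom} proves the claim.

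On $\{U_S>b\}$, \eqref{One} also gives $h_S(\Phi_S^{-1}(Z_S))\leq(V-b)_++\lambda$. Taking $\Xi=\lambda$ in \eqref{St2}, we obtain
\begin{align}\label{St3}
\int\omega(|y|^2)h_S(y)\gamma(\dif y)\leq2\Delta+CL^2/\sqrt d.
\end{align}

{\it (Step 3).} Take $\Lambda:=1200L$, and let $I_s(z)$ be the double integral in Lemma \ref{Le3}. Put $R_{ij}:=\operatorname{diam}(E_i\cup E_j)$ and $\vartheta(u):=u^2/(1+u^4)$. Consider a pair $a\in E_i$, $a'\in E_j$ with $g^2>\Lambda$ and $\delta\leq2|g|$. For $s\leq S$,
$$
\delta\leq sR_{ij}\leq\delta+2\sqrt L\leq4|g|,\qquad\text{so}\qquad\delta^2\leq257\,\vartheta(sR_{ij})g^4.
$$
With $x=z-sa$, we have $|(z-sa')-x|=\delta\leq2|g|$. Thus \eqref{Lam}, applied at $a'$, gives
$$
\frac{\dif\pi_{s,z}}{\dif\mu_0}(a')\leq\frac1{\mu_0(E_j)}\exp\big(\sqrt L(|x\cdot e(a')|+2|g|)+L\big).
$$
For fixed $a'$, now write $g=G\cdot n(\eta,a')$ and define
$$
\Xi_{a'}:=N^2g^6\1_{\{g^2>\Lambda\}}\exp\big(\sqrt L(|G\cdot e(a')|+2|g|)+L\big).
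$$
Use the Cauchy--Schwarz inequality together with $\1_{\{g^2>\Lambda\}}\leq\e^{(g^2-\Lambda)/8}$ and $8\sqrt L|g|\leq g^2/8+128L$. This yields
$$
\mE\Xi_{a'}^2\leq\e^{6L}\big(2\e^{8L}\big)^{1/2}\big(\e^{128L-\Lambda/8}\,\mE[g^{24}\e^{g^2/4}]\big)^{1/2}\leq C.
$$
Therefore, by \eqref{Bay} and \eqref{St2},
\begin{align*}
\int\omega(|y|^2)I_s(\Phi_s(y))\gamma(\dif y)
&\leq\frac C{N^2}\sum_{i,j}\vartheta(sR_{ij})\int\mE[\omega(U_s)\Xi_{a'}]\,\mu_0(\dif a'|E_j)\\
&\leq\frac C{N^2}\sum_{i,j}\vartheta(sR_{ij})\Big(\Delta+\frac{L^2}{\sqrt d}\Big).
\end{align*}

{\it (Step 4).} For every $R\geq0$ we have $\int_0^\infty\vartheta(sR)\dif s/s\leq\pi/4$. Integrate the last estimate in time and combine it with Lemma \ref{Le3}, \eqref{St1} and \eqref{St3}. We arrive at
$$
\Delta\leq\frac{C\ell^2}{\sqrt d}+\frac{C_1L}\ell\Big(\Delta+\frac{L^2}{\sqrt d}\Big),
$$
where the absolute constant $C_1$ does not depend on $\ell$. The choice $\ell=2C_1L$ finishes the proof.
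\end{proof}

\subsection{Passing to a single sphere}

\begin{proposition}\label{Sph}
Under {\bf(H)}, for every $r>0$ and every Borel set $A$,
$$
\int\pi_{S,\Phi_S(y)}\big(\{a\in A:|\Phi_S(y)-Sa|^2\leq2d\}\big)\,\su_r(\dif y)\geq\mu_0(A)-C\,\cR(L,d,r).
$$
\end{proposition}

\begin{proof}
Put $b:=r^2$ and $\kappa:=(|b-d|+3)/d$. It suffices to obtain the error $C(\kappa L+L^2/d)$. We may assume that $\kappa L+L^2/d\leq1/100$, since otherwise the assertion is trivial. In particular, $d\geq100$ and $|b-d|\leq d/100$.

{\it (Step 1).} Let $m(u):=2uf(u^2)$ be the density of $|G|$. Define
$$
k(x):=\Big(1-\kappa|x-b|-\frac{(x-b)^2}d\Big)_+,\qquad k_*(x):=\frac{m(\sqrt x)}{m(r)}.
$$
On the support of $k$ we have $|x-b|\leq\sqrt d$, so $x\in[d/2,2d]$. The first derivatives of $\log k_*$ and $\log f$ at $b$ are at most $\kappa$ in absolute value. Their second derivatives on $[d/2,2d]$ are at most $2/d$ in absolute value. Hence both $k_*(x)$ and $f(x)/f(b)$ are at least $\exp(-\kappa|x-b|-(x-b)^2/d)$ on that interval. It follows that $k\leq k_*$ and that, almost everywhere,
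\begin{align}\label{Kp}
\frac{|k'(x)|}{f(x)}\leq\frac C{f(b)}\Big(\kappa+\frac{\min\{|x-b|,\sqrt d\}}d\Big).
\end{align}
Consider the Lipschitz vector field
$$
\Psi(x):=\frac{k(|x|^2)}{k_*(|x|^2)}\frac x{|x|}.
$$
It satisfies $|\Psi|\leq1$ and vanishes for $|x|^2>2d$. A computation in polar coordinates gives
$$
\frac{\dv(\rho\Psi)}\rho(x)=m(r)\frac{k'(|x|^2)}{f(|x|^2)}.
$$

{\it (Step 2).} Let $\theta_n$ equal $1$ on $[0,r]$, vanish on $[r+1/n,\infty)$ and be linear in between. By Lemma \ref{Le1}, $\sqrt{U_S}$ is a $1$-Lipschitz function of $G$. Integration by parts and \eqref{Bay} give
\begin{align*}
m(r)\,\mE\Big[\1_A(\eta)\frac{k'(V)}{f(V)}\theta_n(\sqrt{U_S})\Big]
&\leq\mE\big[\1_A(\eta)|\theta_n'(\sqrt{U_S})|\,|\Psi(G)|\big]\\
&=\int|\theta_n'(|y|)|\,\Gamma(y)\gamma(\dif y),
\end{align*}
where $\Gamma(y):=\int_A|\Psi(\Phi_S(y)-Sa)|\,\pi_{S,\Phi_S(y)}(\dif a)$. The function $\Gamma$ is continuous, so the right side tends to $m(r)\int\Gamma\dif\su_r$ as $n\to\infty$. On the other hand, $\eta$ and $V$ are independent, so
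$$
\mE\Big[\1_A(\eta)\frac{k'(V)}{f(V)}\1_{\{V<b\}}\Big]=\mu_0(A)k(b)=\mu_0(A).
$$
Let $W$ be the symmetric difference of $\{U_S<b\}$ and $\{V<b\}$. By \eqref{Kp},
\begin{align}\label{Cal}
\mu_0(A)-\int\Gamma\dif\su_r\leq\frac C{f(b)}\Big(\kappa\,\mP(W)+\frac1d\mE\big[\min\{|V-b|,\sqrt d\}\1_W\big]\Big).
\end{align}
Since $\Gamma$ is at most the integrand in the statement, it remains to bound the right side of \eqref{Cal}.

{\it (Step 3).} Equality in law and \eqref{One} give
$$
\mP(W)=2\mP(V<b\leq U_S)\leq2\mP(b-2\lambda\leq V<b).
$$
The density $f_{d-1}$ is log-concave, with $|(\log f_{d-1})'(b)|\leq\kappa$ and $f_{d-1}(b)\leq\sqrt{d/b}\,f(b)$. Therefore $f_{d-1}(x)\leq2f(b)\e^{\kappa|x-b|}$ for all $x$. Condition on $\eta$ and $g:=G\cdot e(\eta)$. H\"older's inequality and \eqref{Mom} then give
$$
\mP(W)\leq Cf(b)\,\mE\big[\lambda\e^{\kappa(2\lambda+g^2)}\big]\leq CLf(b).
$$
If $|b-d|\geq\sqrt d$, the right side of \eqref{Cal} is thus at most $CL(\kappa+d^{-1/2})\leq C\kappa L$.

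If $|b-d|<\sqrt d$, then $f(b)\geq c/\sqrt d$. The same conditioning and Proposition \ref{Key} give
$$
\mE[|V-b|\1_W]\leq\mE\big[2\lambda\1_{\{b-2\lambda\leq V<b\}}\big]+\mE\big[(V-b)_+\1_{\{U_S<b\}}\big]\leq CL^2/\sqrt d.
$$
In this case the right side of \eqref{Cal} is at most $C(\kappa L+L^2/d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th2}]
Make the covering sets disjoint and discard those of zero mass. Then apply Proposition \ref{Sph}, with $S=t/(1-t)$, to $A$ and to its complement.
\end{proof}

\section{Application to generation from a data set}

From now on $\mu_0$ has finite support. The basin of an atom $a$ is
$$
\cB(a):=\Big\{y\in\mR^d:\sup_{s\geq0}|\Phi_s(y)-sa|<\infty\Big\}.
$$
If $Y_0\in\cB(a)$, then $Y_t\to a$. In particular, the basins are disjoint.

\begin{lemma}\label{Trap}
Let $a$ be an atom of mass at least $p$ whose distances to the other atoms lie in $[K_0,K_1]$, where $K_0>0$. For each $R>0$ there is a time $s_R$, depending only on $R,p,K_0,K_1$, with the following property. If $s_0\geq s_R$, $|z_{s_0}-s_0a|\leq R$ and
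$$
z_s'=\cD_s(z_s)+\theta_s\quad(s\geq s_0),\qquad\int_{s_0}^\infty|\theta_s|\dif s\leq1,
$$
then $|z_s-sa|<R+2$ for all $s\geq s_0$.
\end{lemma}

\begin{proof}
Suppose that $|z-sa|\leq R+2$ and $sK_0\geq4(R+2)$. Every other atom $a'$ satisfies $\rho(z-sa')\leq\e^{-s^2K_0^2/4}\rho(z-sa)$. Hence
\begin{align}\label{Exp}
K_1^{-1}|\cD_s(z)-a|\leq1-\pi_{s,z}(\{a\})\leq p^{-1}\e^{-s^2K_0^2/4}.
\end{align}
Choose $s_R\geq4(R+2)/K_0$ so that $K_1p^{-1}\int_{s_R}^\infty\e^{-s^2K_0^2/4}\dif s<1$. Then there is no first time at which $|z_s-sa|=R+2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}{\rm(i)}]
Assumption {\bf(H)} holds for every $S$, with $\eps=0$ and $L=1+\log N\leq3\log N$. Take $R=\sqrt{2d}$, and take $S$ larger than the time $s_R$ of every atom. Let $A:=\{a_j:p_j>\su_r(\cB(a_j))\}$. By Lemma \ref{Trap}, the integrand in Proposition \ref{Sph} vanishes outside $\bigcup_{a\in A}\cB(a)$. Hence
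\begin{align}\label{Bas}
\sum_j\big(p_j-\su_r(\cB(a_j))\big)_+\leq C\,\cR(\log N,d,r),
\end{align}
and the left side dominates $\Bias(\mu_0,r)$.
\end{proof}

\begin{remark}
Estimate \eqref{Bas} also applies to Algorithm 1 of \cite{Zh24} as its number of Euler steps $M$ tends to infinity. In our variables that algorithm reads
$$
z_{k+1}=z_k+(s_{k+1}-s_k)\cD_{s_k}(z_k),\qquad s_k=k/(M-k),\qquad0\leq k\leq M-2,
$$
and it returns $\cD_{s_{M-1}}(z_{M-1})$. On bounded time intervals it converges to the flow. Since $1+s_{k+1}\leq2(1+s_k)$, the Riemann sums of the bound \eqref{Exp} have uniformly small tails. So the proof of Lemma \ref{Trap} applies to the scheme, and for $z_0\in\cB(a)$ the output tends to $a$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{Th3}]
By Lemma \ref{Trap} and \eqref{Bay}, the union of the basins has Gaussian measure at least $\mP(|G|\leq R)$ for every $R$. So it has full measure. By \eqref{Exp}, $\pi_{s,\Phi_s(y)}(\{a_j\})\to\1_{\cB(a_j)}(y)$ for almost every $y$. Put $\theta:=(1-1/\tau)/2$. The density of $N(0,\tau\mI_d)$ with respect to $\gamma$ is $\tau^{-d/2}\e^{\theta|y|^2}$, so \eqref{Bay} gives
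$$
q_j=\lim_{s\to\infty}\tau^{-d/2}\,\mE\big[\1_{\{\eta=a_j\}}\e^{\theta U_s}\big].
$$
On $\{\eta=a_j\}$ we have $\phi_s(Z_s)\geq p_j\rho(G)$, and hence $U_s\leq V+2\log(1/p_j)$ by \eqref{Jac}. Replacing $U_s$ by this upper bound turns the expression under the limit into $p_j^{1-2\theta}=p_j^{1/\tau}$. The replacement decreases the expression if $\theta\leq0$ and increases it if $\theta\geq0$.
\end{proof}

\section{Sharpness of the estimate}

We place the data on widely separated scales, so that the flow meets them one at a time. Only the time $s$ appears in this section, and the letters $t,\eps,h$ are given new meanings. Let $\varphi$ be the standard normal density on $\mR$ and $Q(u):=\int_u^\infty\varphi$. We shall use the elementary inequality
\begin{align}\label{Tail}
Q(u')\leq Q(u)\e^{-(u'^2-u^2)/2},\qquad0\leq u\leq u'.
\end{align}

\subsection{Flows that perform successive tests}

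A {\it test} consists of a weight $\eps\in(0,1/2)$ and a unit vector $v$. Its threshold is $t:=Q^{-1}(\eps)$. A point $x$ is {\it captured} if $x\cdot v>t$. It {\it passes} if $x\cdot v<t$, and it is then moved to
$$
Tx:=x+\big(\psi(x\cdot v)-x\cdot v\big)v,\qquad\text{where}\quad Q(\psi(u))=\frac{Q(u)-\eps}{1-\eps}.
$$

\begin{lemma}\label{Sep}
Let $\nu$ be a finitely supported probability measure and $\nu^h$ its image under $a\mapsto ha$. Put $\mu^h:=\eps\delta_v+(1-\eps)\nu^h$.
\begin{enumerate}[\rm(i)]
\item If $y$ is captured, then $y$ lies in the $\mu^h$-basin of $v$ for all small $h>0$.
\item If $y$ passes and $Ty$ lies in the $\nu$-basin of $a$, then $y$ lies in the $\mu^h$-basin of $ha$ for all small $h>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi^h$ be the flow of $\mu^h$. For fixed $S$, we have $\Phi^h_S(y)\to\Phi^0_S(y)$ as $h\to0$. The flow $\Phi^0$ changes only the coordinate along $v$. It does so by an increasing map that pushes $N(0,1)$ to $\eps N(s,1)+(1-\eps)N(0,1)$. Thus $u_s:=v\cdot\Phi_s^0(y)$ satisfies
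$$
\eps Q(u_s-s)+(1-\eps)Q(u_s)=Q(u_0),\qquad u_0\leq u_s\leq u_0+s.
$$
If $Q(u_0)<\eps$, then $u_s-s$ is bounded. Part (i) follows from Lemma \ref{Trap}, whose parameters at the atom $v$ are uniform for small $h$.

If $Q(u_0)>\eps$, then $u_s$ is bounded, and so $\Phi^0_s(y)\to Ty$. Take $h$ so small that $\nu^h$ is supported in the ball of radius $1/16$. For $|z|\leq s/8$, the posterior mass of $v$ is at most $\e^{-s^2/4}$, and therefore
$$
\big|\cD^{\mu^h}_s(z)-h\cD^\nu_{hs}(z)\big|\leq2\e^{-s^2/4}.
$$
For large $s$, the speed in this region is less than $1/8$. So if $S$ is large and $h$ is then small, $|\Phi_s^h(y)|\leq s/8$ for all $s\geq S$. On $[hS,\infty)$, the curve $z_s:=\Phi^h_{s/h}(y)$ then solves the equation for $\nu$ with a forcing term whose norm has integral at most $2\int_S^\infty\e^{-s^2/4}\dif s$.

Fix $R$ and $s_0\geq s_R$ such that $|\Phi^\nu_{s_0}(Ty)-s_0a|\leq R-1$. Take first $S$ large and then $h$ small. Gronwall's inequality on $[hS,s_0]$ gives $|z_{s_0}-s_0a|\leq R$, and Lemma \ref{Trap} for $\nu$ proves (ii).
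\end{proof}

Now apply tests $(\eps_k,v_k)$, $1\leq k\leq n$, in succession to a random point, and suppose that ties have probability zero. Put $P_k:=\prod_{i\leq k}(1-\eps_i)$. We claim that some measure has distinct atoms $a_1,\dots,a_n,0$, with masses $\eps_1P_0,\dots,\eps_nP_{n-1},P_n$, and the following property outside an event of arbitrarily small probability. A point captured by the $k$th test starts in $\cB(a_k)$, and a point that passes all the tests starts in $\cB(0)$.

For $n=0$, take $\delta_0$. For the induction step, apply the claim to the last $n-1$ tests and to the conditional law of the point after passing the first. Then use Lemma \ref{Sep} and dominated convergence as $h\to0$. This proves the claim.

We choose
\begin{align}\label{Wei}
\eps_k:=\frac M{N-(k-1)M}
\end{align}
for an integer $M\geq1$. Each $a_k$ then has mass $M/N$, so the measure is the empirical measure of a list of $N$ points. The bias is at least the error in the probability of the atom $0$. Thus, with the supremum taken over such empirical measures and $Y_0\sim\su_r$,
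\begin{align}\label{Red}
\sup_{\mu_0}\Bias(\mu_0,r)\geq\big|\mP(Y_0\text{ passes all the tests})-P_n\big|.
\end{align}
By averaging, \eqref{Red} remains true when the $v_k$ are independent uniform unit vectors, independent of $Y_0$. For $d\geq2$, ties then have probability zero.

\subsection{One random test}

\begin{lemma}\label{Test}
Let $v\sim\su_1$, $t\geq2$, $\eps=Q(t)$ and $|x|^2=d/(1-\alpha)$. Suppose that $\zeta:=|\alpha|t^2+t^4/d\leq1/10$. Then
\begin{align}\label{Cap}
\frac{\mP(x\cdot v>t)}\eps=1+\frac{\alpha t^2}2-\frac{t^4}{4d}+O\Big(\zeta^2+\frac\zeta{t^2}\Big),
\end{align}
with an absolute implied constant. Moreover, let $J:=\big||Tx|^2-|x|^2\big|$ if $x$ passes and $J:=0$ otherwise. Then $\mE(J+J^2)\leq C\eps t^2$.
\end{lemma}

\begin{proof}
By Stirling's formula, the density of $x\cdot v$ is $\varphi(u)\e^{H(u)}$, where
$$
H(u)=\frac{u^2}2+\frac{d-3}2\log\Big(1-\frac{(1-\alpha)u^2}d\Big)_++O\Big(|\alpha|+\frac1d\Big).
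$$
In particular,
\begin{align}\label{Dom}
H(u)\leq C+(|\alpha|+3/d)u^2/2\leq C+u^2/(4t^2).
\end{align}
For $u^2=t^2+z\leq d/4$ with $z\geq0$, Taylor's formula gives
\begin{align*}
H(u)&=\frac{\alpha u^2}2-\frac{u^4}{4d}+O\Big(|\alpha|+\frac{u^2+|\alpha|u^4}d+\frac{u^6}{d^2}\Big)\\
&=\frac{\alpha t^2}2-\frac{t^4}{4d}+O\Big((1+z)^3\Big(\zeta^2+\frac\zeta{t^2}\Big)\Big).
\end{align*}
The left side of \eqref{Cap} is the mean of $\e^H$ under the normal law conditioned on $u>t$. Under that law, $\mP(z>z_0)\leq\e^{-z_0/2}$ by \eqref{Tail}, and $\e^H\leq C\e^{z/4}$ by \eqref{Dom}. The range $u^2>d/4$ therefore contributes $O(\e^{-cd})=O(\zeta^2)$. On the remaining range, use $|\e^H-1-H|\leq H^2\max\{1,\e^H\}$. This proves \eqref{Cap}.

For $u=x\cdot v<t$ we have $J=|\psi(u)^2-u^2|$. The function $\log(1-Q)$ increases by $-\log(1-\eps)$ between $u$ and $\psi(u)$, and its derivative is bounded away from zero on $(-\infty,1]$. So for $u\leq0$ we have $0\leq\psi(u)-u\leq C\eps$. By \eqref{Dom}, this range contributes $O(\eps)$ to $\mE(J+J^2)$.

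For $0<u<t$, the density is at most $C\varphi$, and \eqref{Tail} gives $Q(u)-\eps\leq Q(\psi(u))\leq Q(u)\e^{-J/2}$. Substitute $Q(u)=\eps z$. For $i=1,2$, the contribution of this range to $\mE J^i$ is at most
$$
C\eps\int_1^{1/\eps}\Big(2\log\frac z{z-1}\Big)^i\dif z\leq C\eps\log\frac1\eps\leq C\eps t^2.
$$
This proves the second assertion.
\end{proof}

\subsection{Proof of Theorem \ref{Th1}(ii)}

Put $\alpha:=1-d/r^2$. We use absolute constants chosen in the following order: $c_1,\Theta\in(0,1/20)$ small, $t_0$ large, $c_2$ small, and $n_0$ large.

{\it (Step 1).} Suppose that $|\alpha|>c_2$. Use one test, with $M=\lfloor N/4\rfloor$. The capture probability is nondecreasing in $r$. At $r^2=d/(1\pm c_2)$, it converges as $d\to\infty$ to $Q(t\sqrt{1\pm c_2})$, uniformly in $t$. Since $Q(t)=M/N\in[1/5,1/4]$, the right side of \eqref{Red} is bounded below by an absolute constant. From now on we assume $|\alpha|\leq c_2$.

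{\it (Step 2).} Let $L_*$ be the largest number in $(0,\log N]$ such that $|\alpha|L_*+L_*^2/d\leq c_1$. By the choice of $c_2$ and $n_0$, we have $L_*\geq20t_0^2$. As $M$ runs from $1$ to $\lfloor N/2\rfloor$, the number $Q^{-1}(M/N)^2$ decreases from above $\log N$ to below $1$. By \eqref{Tail}, its steps are at most $2\log2$. So it takes a value in $[L_*/2,L_*]$ and a value in $[L_*/20,L_*/10]$. At least one of these does not lie between $\alpha d$ and $4\alpha d$.

Fix the corresponding $M$, and put $\eps:=M/N$ and $t:=Q^{-1}(\eps)\geq t_0$. The choice just made prevents cancellation in $\beta:=\alpha t^2/2-t^4/(4d)$. With $\zeta:=|\alpha|t^2+t^4/d$, we have
\begin{align}\label{Par}
|\beta|\geq\zeta/12,\qquad c\,\cR(\log N,d,r)\leq\zeta\leq c_1.
\end{align}
Use $n:=\lfloor\Theta/\eps\rfloor$ random tests with the weights \eqref{Wei}. Then $\eps\leq\eps_k\leq2\eps$ and $\Theta/2\leq\sum_k\eps_k\leq2\Theta$. By \eqref{Tail}, the thresholds $t_k$ satisfy $0\leq t^2-t_k^2\leq2\log2$.

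{\it (Step 3).} Put $\bar D:=d/(100t^2)$. If $\big||x|^2-r^2\big|\leq D\leq\bar D$, then $1-d/|x|^2$ is within $2D/d$ of $\alpha$. So Lemma \ref{Test} applies to $x$ and to each test. For $c_1$ small and $t_0$ large, it gives
\begin{align}\label{Haz}
\Big|\frac{\mP(x\cdot v_k>t_k)}{\eps_k}-1-\beta\Big|\leq\frac\zeta{100}+\frac{Ct^2D}d.
\end{align}
Run the tests from $Y_0$. Let $D_k$ be the sum of the absolute changes of the squared norm during the first $k$ tests. Stop the process, and freeze $D_k$, when the point is captured or when $D_k>\bar D$. Applying Lemma \ref{Test} conditionally at each step, we get
$$
\mE D_n\leq C\Theta t^2,\qquad\mE D_n^2\leq C(\Theta t^2+\Theta^2t^4)\leq C\Theta t^4.
$$
Let $e_k$ be the probability that $\bar D$ is first exceeded at step $k$. By Markov's inequality,
$$
\bar e:=\sum_ke_k\leq C\Theta t^8/d^2\leq C\Theta\zeta^2.
$$

{\it (Step 4).} Let $S_k$ be the probability of passing the first $k$ tests with $D_k\leq\bar D$. By \eqref{Haz}, for $\Theta$ small,
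$$
S_k=(1-\eps_k)S_{k-1}-\eps_k(\beta S_{k-1}+\vartheta_k)-e_k,\qquad
|\vartheta_k|\leq\frac\zeta{100}+\frac{C\Theta t^4}d\leq\frac\zeta{80}.
$$
In particular, $S_k\geq1-4\Theta-\bar e\geq1/2$. By \eqref{Par}, each $\beta S_{k-1}+\vartheta_k$ has the sign of $\beta$ and modulus at least $\zeta/40$. Solving the recursion gives
$$
S_n-P_n=-\sum_{k=1}^n\frac{P_n}{P_k}\big(\eps_k(\beta S_{k-1}+\vartheta_k)+e_k\big),\qquad\frac12\leq\frac{P_n}{P_k}\leq1.
$$
Without stopping, the probability of passing all the tests differs from $S_n$ by at most $\bar e$. So, for $c_1$ small, the right side of \eqref{Red} is at least
$$
\Theta\zeta/160-2\bar e\geq\Theta\zeta/200.
$$
Together with \eqref{Par}, this proves Theorem \ref{Th1}(ii).\qed

\begin{thebibliography}{99}

\bibitem{ABE23} M. S. Albergo, N. M. Boffi, and E. Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. \textit{arXiv:2303.08797}, 2023.

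\bibitem{BDKOS25} R. Baptista, A. Dasgupta, N. B. Kovachki, A. Oberai, and A. M. Stuart. Memorization and regularization in generative diffusion models. \textit{arXiv:2501.15785}, 2025.

\bibitem{BDDD24} J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. In \textit{International Conference on Learning Representations}, 2024.

\bibitem{CCK17} V. Chernozhukov, D. Chetverikov, and K. Kato. Central limit theorems and bootstrap in high dimensions. \textit{Ann. Probab.}, 45:2309--2352, 2017.

\bibitem{DF87} P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.}, 23:397--423, 1987.

\bibitem{GHJ23} Y. Gao, J. Huang, and Y. Jiao. Gaussian interpolation flows. \textit{arXiv:2311.11475}, 2023.

\bibitem{GJ26} Y. Gao and Y. Jiao. Distribution-free regularity bounds for diffusion models. \textit{arXiv:2612.37978}, 2026.

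\bibitem{KM12} Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \textit{Math. Ann.}, 354:827--862, 2012.

\bibitem{SBD23} D. Samuel, R. Ben-Ari, N. Darshan, H. Maron, and G. Chechik. Norm-guided latent space exploration for text-to-image generation. \textit{arXiv:2306.08687}, 2023.

\bibitem{SD21} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. In \textit{International Conference on Learning Representations}, 2021.

\bibitem{WWMW25} Z. Wan, Q. Wang, G. Mishne, and Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. \textit{arXiv:2412.18730}, 2024.

\bibitem{Zh24} X. Zhang. New algorithms for sampling and diffusion models. \textit{arXiv:2406.09665}, 2024.

\bibitem{Zh25} X. Zhang. Stochastic transport maps in diffusion models and sampling. \textit{arXiv:2503.20573}, 2025.

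\end{thebibliography}
\end{document}
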